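\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\avg}{avg}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\allowdisplaybreaks

\title{Leave-One-Out Overlap Suffices for Sparse Combinatorial\\ Treatments under Dependent Network Assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

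\begin{document}
\maketitle

\begin{abstract}
When an outcome depends on many binary treatments, given to a unit and to its neighbors, most treatment combinations are never observed. Sparse Walsh models can extrapolate to them, but existing guarantees rely on a designed experiment, a bound on the interaction order, or an assumed condition on the Walsh design matrix. We show that overlap for one treatment at a time is enough. Suppose that each treatment, given all the others, takes each value with probability at least $\eta$, with otherwise arbitrary dependence. We prove that for any $s$ Walsh characters, in any dimension and of any order, the Gram matrix $\Sigma$ satisfies
\[
\sum_S\sqrt{(\Sigma^{-1})_{SS}}\le s^{c/2},\qquad c=\log_2\frac1{\eta(1-\eta)} .
\]
For every $\eta$, a full factorial model under independent assignment attains equality. The proof rests on a new superadditivity inequality for Schatten quasi-norms. As a consequence, if comparable units share an $s$-sparse response to $D$ local treatments, with unconfounded sub-Gaussian noise, then one network snapshot determines all their mean potential outcomes to any fixed accuracy. The number of units needed is polynomial in $s$, linear in $D$, and nearly linear in the number of neighborhoods that one neighborhood meets. No mixing condition or propensity model is used. The exponent of $s$ is exact for $\ell_1$ estimation on a known support, and within $2$ of optimal for uniform estimation on an unknown support. In the latter case the estimator uses exhaustive search.
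\end{abstract}

\section{Introduction}

Interventions in networks are often vectors. A platform switches many features for each user, and a user's outcome may respond to her own features and to those of her friends. If $D$ binary treatments can affect a unit, some of their combinations have probability at most $2^{-D}$. The usual requirement that every exposure of interest be reasonably likely therefore cannot hold for all of them \citep{aronow2017,kramer2026}.

Decisions about individuals nevertheless require predictions at such exposures. Lu, Chi, Hu and Zhang \citep{lu2026} propose to obtain them from a \emph{global potential-outcome emulator}. They pool units with similar rooted neighborhoods, following \citet{auerbach2021}, and fit a response with few Walsh terms. Their guarantees assume a lower bound on the smallest eigenvalue of the full Walsh covariance matrix, and a restricted eigenvalue condition in the sample. This leaves open which assignment mechanisms make emulation possible. The uncentered Walsh Gram matrix of a law $\mu$ has smallest eigenvalue $2^D\min_u\mu(u)$. This is $(2\eta)^D$ even for independent Bernoulli$(\eta)$ treatments, and in a network the treatments are usually dependent as well.

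Three literatures bear on the question. First, sparse Walsh regression is well understood when the analyst chooses the design or samples uniformly \citep{negahban2012,haviv2017}. In that setting \citet{vandoornmalen2026} show that order $Ds^2$ noisy queries are necessary and sufficient for fixed uniform accuracy when $s\le D$. For observational data, \citet{agarwal2023} impose span conditions on the observed combinations. Second, non-uniform assignment has been treated for interactions of bounded order, both for independent treatments \citep{cortez2023,shyamal2025} and for dependent ones \citep{klivans2017,gaitonde2024}. These bounds deteriorate exponentially with the order. Third, work on population recovery studies how much of a sparse function survives independent bit flips. There the loss was reduced from $s^{O(\log s)}$ \citep{wigderson2016} to $s^{O(\log\log s)}$ \citep{lovett2015} and then to a polynomial \citep{de2016}. The last two arguments use the independence of the flips to suppress distant terms.

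To our knowledge, no polynomial bound was known when the order is unrestricted and the treatments are arbitrarily dependent. We prove one, with the exact exponent. Our only condition on the assignment is that no single treatment can be predicted too well from all the others.

The main contributions are as follows.
\begin{itemize}\setlength\itemsep{2pt}
\item We prove a sharp bound on the variance inflation of any $s$ Walsh characters under leave-one-out overlap (Theorem~\ref{thm:main}). It shows that independent assignment is exactly the worst case, and it gives a sparse eigenvalue bound that is free of the dimension and of the interaction order.
\item We transfer this bound to a single network snapshot without any mixing assumption (Theorem~\ref{thm:design}). For units that share a sparse response, this yields an emulator that is accurate at all assignments simultaneously (Theorem~\ref{thm:emulator}).
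\item We give lower bounds that hold on every network (Theorem~\ref{thm:lower}). They match the known-support rate up to a universal constant, and they show that the exponent of $s$ for unknown support is $\log_2(1/\eta)+O(1)$.
\end{itemize}

\section{Problem Formalization}\label{sec:model}

Each of $N$ units receives a slate of $p$ binary treatments. Write $\mathbf T\in\{-1,1\}^{N\times p}$ for the realized assignment, $Y_i(\mathbf t)$ for the potential outcomes, and $Y_i=Y_i(\mathbf T)$. Let $\F$ be the information held fixed: the network, the covariates and, optionally, the slates of some units. All statements are conditional on $\F$, and counterfactual assignments agree with any slates that $\F$ fixes.

A \emph{comparison set} $I$ of $n$ units is chosen using $\F$. Each $i\in I$ has a \emph{window}, an ordered list of $D\ge1$ distinct coordinates of the assignment. Let $U_i(\mathbf t)\in\{-1,1\}^D$ be their values, and put $U_i=U_i(\mathbf T)$. Windows may intersect. Let $\Delta$ be such that $I$ can be split into $\Delta$ classes, each with pairwise disjoint windows. This holds if every window meets fewer than $\Delta$ others.

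Two choices are of particular interest.
\begin{itemize}\setlength\itemsep{2pt}
\item The units in $I$ have isomorphic rooted neighborhoods and similar covariates, and a window lists all treatments in the neighborhood. Then both own and spillover effects can be studied.
\item We first fix a set of units, none of which lies in the neighborhood of another, and put all other slates in $\F$. From this set we select $I$ by the neighbors' realized slates, as in the localization of \citep{lu2026}. A window is the unit's own slate, so $D=p$ and $\Delta=1$.
\end{itemize}

For $S\subseteq[D]$ let $Z_S(u)=\prod_{j\in S}u_j$. A function $f=\sum_S\alpha_SZ_S$ is \emph{$s$-sparse} if at most $s$ coefficients are nonzero. The sets $S$ may have any size. Throughout,
\[
0<\eta\le\tfrac12,\qquad \lambda=\frac{1-\eta}{\eta},\qquad c=\log_2\frac1{\eta(1-\eta)}\ \ge 2 .
\]

\begin{assumption}[Leave-one-out overlap]\label{ass:overlap}
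Every coordinate of $\mathbf T$ that lies in some window takes each value with probability at least $\eta$, conditionally on $\F$ and on all other coordinates of $\mathbf T$.
\end{assumption}

Laws with this property are known as strong Santha--Vazirani sources \citep{reingold2004} or unbiased distributions \citep{klivans2017}. They include every Gibbs law whose energy changes by at most $\log\lambda$ when one treatment is switched, whether or not correlations decay. They also include any assignment rule, however targeted or clustered, that is followed by independent flips with probability $\eta$. Designs that fix the number of treated units exactly are excluded.

Let $\M_\eta$ be the set of laws on $\{-1,1\}^D$ with this property. Equivalently, $\mu\in\M_\eta$ if $\mu(u^{\oplus j})\le\lambda\mu(u)$ for all $u$ and $j$, where $u^{\oplus j}$ is $u$ with coordinate $j$ flipped. The set $\M_\eta$ is convex, and its members have full support.

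\begin{assumption}[Shared sparse response]\label{ass:sparse}
For $i\in I$ we have $\E[Y_i(\mathbf t)\mid\F]=f_i(U_i(\mathbf t))$. There is an $s$-sparse $f=\sum_S\alpha_SZ_S$ with $\max_{i\in I}\|f_i-f\|_\infty\le b$.
\end{assumption}

The number $b$ covers both localization bias and the error of sparse approximation.

\begin{assumption}[Unconfounded noise]\label{ass:noise}
The vector $\xi=(Y_i-f_i(U_i))_{i\in I}$ satisfies $\E[e^{\langle v,\xi\rangle}\mid\F,\mathbf T]\le e^{\sigma^2\|v\|_2^2/2}$ for all $v\in\R^I$.
\end{assumption}

\section{Identification}\label{sec:identification}

Full support identifies $f$ in a formal sense, but it does so through events of exponentially small probability. The useful question is whether two sparse responses that nearly agree on typical assignments must nearly agree everywhere.

For a family $\cS$ of subsets of $[D]$, let $\Sigma=(\E_\mu Z_SZ_{S'})_{S,S'\in\cS}$. The entry $(\Sigma^{-1})_{SS}$ is the variance inflation factor of the term $S$, relative to uniform assignment.

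\begin{theorem}[Sharp variance inflation bound]\label{thm:main}
For every $D$, every $\mu\in\M_\eta$ and every family $\cS$ of $s$ subsets of $[D]$,
\[
\sum_{S\in\cS}\sqrt{(\Sigma^{-1})_{SS}}\ \le\ s^{c/2}.
\]
Equality holds when the coordinates are independent, each equal to $1$ with probability $\eta$, and $\cS$ consists of all subsets of a fixed set.
\end{theorem}

\begin{corollary}[Stable identification]\label{cor:stable}
For every $\mu\in\M_\eta$ and every $s$-sparse $f=\sum_S\alpha_SZ_S$,
\[
\|f\|_\infty\le\|\alpha\|_1\le s^{c/2}\,(\E_\mu f^2)^{1/2}.
\]
In particular, the Gram matrix of any $s$ Walsh characters has smallest eigenvalue at least $s^{-c}$.
\end{corollary}

A natural way to prove such a bound is to split $\cS$ according to whether its sets contain a given coordinate, and to recurse, as in \citep{wigderson2016}. Overlap says that the spans of the two parts meet at an angle bounded away from zero. Used directly, this loses a constant factor at each split, and the recursion can have depth $s-1$.

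We avoid the loss by tracking $\Sigma$ and $\Sigma^{-1}$ together. Both satisfy the angle condition, and so do all their principal submatrices. Write $\|X\|_q=(\sum_i\sigma_i(X)^q)^{1/q}$ for the Schatten quasi-norm, where $\sigma_i(X)$ are the singular values.

\begin{lemma}[Superadditivity]\label{lem:super}
Let $\gamma>0$, $q=1/(1+\gamma)$ and $m=\sqrt{1-4^{-\gamma}}$. Let $P$ and $Q$ be real positive definite matrices with the same $2\times2$ block partition. Suppose that $P_{00}^{-1/2}P_{01}P_{11}^{-1/2}$ and $Q_{00}^{-1/2}Q_{01}Q_{11}^{-1/2}$ have operator norm at most $m$. Then
\[
\|P^{1/2}Q^{1/2}\|_q\ \ge\ \|P_{00}^{1/2}Q_{00}^{1/2}\|_q+\|P_{11}^{1/2}Q_{11}^{1/2}\|_q .
\]
\end{lemma}

For $P=\Sigma$ and $Q=\Sigma^{-1}$ the left side equals $s^{1/q}$. Splitting down to single characters then gives Theorem~\ref{thm:main}, whatever the depth of the recursion. The quantity in the lemma is a Schatten version of the matrix fidelity. The lemma is related in spirit to norm compression inequalities for block matrices \citep{audenaert2005}, but we do not use those.

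\section{Estimation}\label{sec:estimation}

We use least squares over sparse responses:
\begin{equation}\label{eq:ls}
\hat\alpha\in\mathop{\mathrm{argmin}}_{\|a\|_0\le s}\ \sum_{i\in I}\Big(Y_i-\sum_Sa_SZ_S(U_i)\Big)^2,
\qquad
\widehat Y_i(\mathbf t)=\sum_S\hat\alpha_SZ_S(U_i(\mathbf t)).
\end{equation}
Contrasts are estimated by differences of $\widehat Y_i$. If the support of $\alpha$ is known, we use ordinary least squares on that support and call the result $\hat\alpha^{\mathrm{ols}}$. Neither estimator uses the assignment law.

Computing \eqref{eq:ls} requires a search over supports. Under uniform assignment the problem already contains learning parity with noise, so our claims concern sample size only.

\section{Theoretical analysis}\label{sec:theory}

Write $\|h\|_n^2=n^{-1}\sum_{i\in I}h(U_i)^2$ and $K=(2s)^c$. The letter $C$ denotes a universal constant, and $\delta\in(0,1)$.

\paragraph{Step 1: One snapshot inherits the population bound.}
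Without mixing, the empirical Gram matrix need not be close to its expectation. We compare it instead with the Gram matrix of a \emph{random} member of $\M_\eta$. This is enough because Theorem~\ref{thm:main} holds for the whole class.

\begin{theorem}[Empirical design]\label{thm:design}
Suppose that Assumption~\ref{ass:overlap} holds and that
\begin{equation}\label{eq:n}
n\ \ge\ C\Delta K\big(D\log^2K+\log(\Delta/\delta)\big).
\end{equation}
With probability at least $1-\delta$ there is $\nu\in\M_\eta$ such that $\|h\|_n^2\ge\E_\nu h^2/400$ for all $2s$-sparse $h$.
\end{theorem}

\paragraph{Step 2: Uniform accuracy of the emulator.}

\begin{theorem}[Finite-sample error]\label{thm:emulator}
Suppose that Assumptions~\ref{ass:overlap}--\ref{ass:noise} and \eqref{eq:n} hold.
\begin{enumerate}
\item[(a)] With probability at least $1-2\delta$,
\[
\|\hat\alpha-\alpha\|_1\le R_n:=40\,(2s)^{c/2}\bigg(b+2\sigma\sqrt{\frac{10sD+2\log(1/\delta)}{n}}\bigg).
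\]
On the same event, $|\widehat Y_i(\mathbf t)-\E[Y_i(\mathbf t)\mid\F]|\le R_n+b$ for all $i\in I$ and all $\mathbf t$.
\item[(b)] If $b=0$ and the support is known, then on the event of Theorem~\ref{thm:design},
\[
\E\big[\|\hat\alpha^{\mathrm{ols}}-\alpha\|_1\mid\F,\mathbf T\big]\le20\,\sigma s^{c/2}/\sqrt n .
\]
\end{enumerate}
\end{theorem}

Part (a) covers every contrast within the window at once, with error at most $2(R_n+b)$. These include changes to a unit's own slate, to its neighbors' slates when the window contains them, and to both. The contrasts may be chosen after seeing the data. Several comparison sets can be combined by a union bound, which also allows comparisons between different neighborhood shapes.

\paragraph{Step 3: The exponent is necessary.}

\begin{theorem}[Lower bounds]\label{thm:lower}
Fix any windows. Let all treatments be independent and equal to $1$ with probability $\eta$. Let $b=0$, let $\xi\sim\mathcal N(0,\sigma^2I_n)$ be independent of $\mathbf T$, and let $s=2^k$.
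\begin{enumerate}
\item[(a)] If $D\ge k$ and $\alpha$ is known to be supported on the subsets of $[k]$, every estimator $\tilde\alpha$ satisfies
\[
\sup_\alpha\E\|\tilde\alpha-\alpha\|_1\ge\sqrt{2/\pi}\;\sigma s^{c/2}/\sqrt n .
\]
\item[(b)] Let $D\ge k+2$. If an estimator satisfies $\Prob(\|\tilde f-f\|_\infty<a)\ge3/4$ for every $s$-sparse $f$, then
\[
n\ge\frac{\sigma^2}{3a^2}\,(D-k)\,s^{\log_2(1/\eta)} .
\]
\end{enumerate}
\end{theorem}

Thus the known-support rate in Theorem~\ref{thm:emulator}(b) is optimal up to a universal constant. For unknown support and $b=0$, uniform accuracy $a$ is reached once \eqref{eq:n} holds and $n$ is of order $\sigma^2s^{c+1}D/a^2$, for fixed $\eta$ and $\delta$. Since $c+1\le\log_2(1/\eta)+2$, the upper and lower exponents differ by at most $2$.

\section{Examples}\label{sec:examples}

Two explicit examples show how close Corollary~\ref{cor:stable} is to optimal for extrapolation to a single assignment. Let $e(\eta)$ be the infimum of the exponents $e$ for which $\|f\|_\infty^2\le C_{\eta,e}\,s^e\,\E_\mu f^2$ holds for all $D$, all $\mu\in\M_\eta$ and all $s$-sparse $f$.

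\begin{proposition}\label{prop:examples}
For $\eta<1/2$ we have $\max\{2,\log_2(1/\eta)\}\le e(\eta)\le c$.
\end{proposition}

The first example is a rare bundle: $f$ is the indicator that $k$ independent treatments are all switched on. The second is a mechanism that keeps the number of active treatments nearly balanced, and $f$ is their sum. Under uniform assignment the exponent is $1$, so arbitrarily weak dependence per coordinate can double it.

The two bounds in Proposition~\ref{prop:examples} differ by at most $\log_2(4/3)$. They agree in the limits $\eta\to0$ and $\eta\to1/2$.

\begin{center}
\begin{tabular}{lcccc}
\toprule
$\eta$ & $0.4$ & $0.25$ & $0.1$ & $0.01$\\
\midrule
lower bound on $e(\eta)$ & $2$ & $2$ & $3.32$ & $6.64$\\
upper bound $c$ & $2.06$ & $2.42$ & $3.47$ & $6.66$\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}

For sparse Walsh responses, overlap is needed only for one treatment at a time. Its cost is polynomial in the number of terms, whatever the interaction order and whatever the dependence between treatments. We have not determined the exact exponent for unknown support, or whether the factor $\Delta$ in \eqref{eq:n} and the amplification of $b$ in Theorem~\ref{thm:emulator} can be reduced.

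\section*{Impact Statement}

The guarantees concern assignments that may never have been observed. They depend on sparsity and unconfoundedness, which should be justified before such predictions guide decisions about people.

\begin{thebibliography}{99}\small
\bibitem[Agarwal et~al.(2023)]{agarwal2023} A.~Agarwal, A.~Agarwal and S.~Vijaykumar. Synthetic combinations: a causal inference framework for combinatorial interventions. arXiv:2303.14226, 2023.
\bibitem[Aronow and Samii(2017)]{aronow2017} P.~Aronow and C.~Samii. Estimating average causal effects under general interference, with application to a social network experiment. \emph{Annals of Applied Statistics}, 2017.
\bibitem[Audenaert(2005)]{audenaert2005} K.~Audenaert. A norm compression inequality for block partitioned positive semidefinite matrices. arXiv:math/0505680, 2005.
\bibitem[Auerbach and Tabord-Meehan(2021)]{auerbach2021} E.~Auerbach and M.~Tabord-Meehan. The local approach to causal inference under network interference. Preprint, 2021.
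\bibitem[Cortez-Rodriguez et~al.(2023)]{cortez2023} M.~Cortez-Rodriguez, M.~Eichhorn and C.~L.~Yu. Exploiting neighborhood interference with low-order interactions under unit randomized design. \emph{Journal of Causal Inference}, 2023.
\bibitem[De et~al.(2016)]{de2016} A.~De, M.~Saks and S.~Tang. Noisy population recovery in polynomial time. \emph{FOCS}, 2016.
\bibitem[Gaitonde et~al.(2024)]{gaitonde2024} J.~Gaitonde, A.~Moitra and E.~Mossel. Bypassing the noisy parity barrier: learning higher-order Markov random fields from dynamics. arXiv:2409.05284, 2024.
\bibitem[Haviv and Regev(2017)]{haviv2017} I.~Haviv and O.~Regev. The restricted isometry property of subsampled Fourier matrices. \emph{Geometric Aspects of Functional Analysis}, 2017.
\bibitem[Klivans and Meka(2017)]{klivans2017} A.~Klivans and R.~Meka. Learning graphical models using multiplicative weights. \emph{FOCS}, 2017.
\bibitem[Kramer et~al.(2026)]{kramer2026} P.~Kramer, E.~H.~Kennedy and I.~M.~Opper. Causal inference with high-dimensional treatments. arXiv:2602.21423, 2026.
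\bibitem[Lovett and Zhang(2015)]{lovett2015} S.~Lovett and J.~Zhang. Improved noisy population recovery, and reverse Bonami--Beckner inequality for sparse functions. \emph{STOC}, 2015.
\bibitem[Lu et~al.(2026)]{lu2026} Y.~Lu, H.~Chi, Q.~Hu and Z.~Zhang. Individualized causal effects under network interference with combinatorial treatments. arXiv:2602.19738, 2026.
\bibitem[Negahban and Shah(2012)]{negahban2012} S.~Negahban and D.~Shah. Learning sparse Boolean polynomials. \emph{Allerton Conference}, 2012.
\bibitem[Reingold et~al.(2004)]{reingold2004} O.~Reingold, S.~Vadhan and A.~Wigderson. A note on extracting randomness from Santha--Vazirani sources. Manuscript, 2004.
\bibitem[Shyamal et~al.(2025)]{shyamal2025} D.~Shyamal, J.~Zhang and C.~Uhler. Probabilistic factorial experimental design for combinatorial interventions. \emph{ICML}, 2025.
\bibitem[van Doornmalen et~al.(2026)]{vandoornmalen2026} J.~van Doornmalen, M.~Molina, V.~Verdugo and J.~Verschae. Tight $L_\infty$ sample complexity for low-degree and sparse Boolean polynomials. arXiv:2606.17319, 2026.
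\bibitem[Wigderson and Yehudayoff(2016)]{wigderson2016} A.~Wigderson and A.~Yehudayoff. Population recovery and partial identification. \emph{Machine Learning}, 2016.
\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:identification}}

\subsection{Notation}

Fix $\gamma>0$ and put
\[
q=\frac1{1+\gamma},\qquad \varepsilon=4^{-\gamma}=1-m^2 .
\]
Then $\gamma q=1-q$ and $2\varepsilon^{q/2}=2^q$. We write $\avg$ for the average over $\zeta$ on the complex unit circle. For $0<\rho<1$ let
\[
g_\rho(\zeta)=\frac{\rho-\varepsilon\zeta}{1-\rho\zeta}.
\]

\subsection{Two auxiliary lemmas}

The first lemma separates the contributions of two blocks to a determinant.

\begin{lemma}[Determinant bound]\label{lem:det}
Let $A,B$ be real $d\times d$ matrices, $\Lambda=\diag(A,B)$ and $\Gamma=\left(\begin{smallmatrix}I&mI\\ mI&I\end{smallmatrix}\right)$. For $0<\rho<1$,
\[
\log\big|\det(I+\Lambda^\top\Gamma\Lambda\Gamma)\big|
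\ge\log\det(I+\rho^2A^\top A)+2\log\det(I+\varepsilon B^\top B)-\avg\log\det(I+|g_\rho|^2B^\top B).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: skew-symmetric form.}
Let $\hat A=\left(\begin{smallmatrix}0&A\\-A^\top&0\end{smallmatrix}\right)$, and define $\hat B$ in the same way. Permuting block rows and columns, and then taking a Schur complement, gives
\[
\det(I+\Lambda^\top\Gamma\Lambda\Gamma)
=\det\begin{pmatrix}I&\Lambda\Gamma\\-\Lambda^\top\Gamma&I\end{pmatrix}
=\det\begin{pmatrix}I+\hat A&m\hat A\\ m\hat B&I+\hat B\end{pmatrix}
=\det\big(I+\hat B+(I+\varepsilon\hat B)\hat A\big).
\]
The last step uses that $I+\hat A$ is invertible and commutes with $\hat A$.

\emph{Step 2: Cayley transform.}
The matrix $O=(I-\rho\hat A)(I+\rho\hat A)^{-1}$ is orthogonal. It satisfies $(I+O)(I+\rho\hat A)=2I$ and $(I-O)(I+\rho\hat A)=2\rho\hat A$. Hence
\[
I+\hat B+(I+\varepsilon\hat B)\hat A=(E_++E_-O)(I+\rho\hat A),\qquad
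E_\pm=\tfrac12\big[I+\hat B\pm\rho^{-1}(I+\varepsilon\hat B)\big].
\]
Also $\det(I+\rho\hat A)=\det(I+\rho^2A^\top A)$.

The matrices $E_\pm$ are polynomials in the normal matrix $\hat B$. Each singular value $v$ of $B$ gives eigenvalues $\pm\mathrm iv$ of $\hat B$. The corresponding eigenvalues of $E_\pm$ have moduli $e_\pm=e_\pm(v)$, where $4\rho^2e_\pm^2=(1\pm\rho)^2+(\rho\pm\varepsilon)^2v^2$. Therefore
\begin{equation}\label{eq:epm}
\rho(e_+^2-e_-^2)=1+\varepsilon v^2,\qquad
2\rho^2(e_+^2+e_-^2)=1+\rho^2+(\rho^2+\varepsilon^2)v^2 .
\end{equation}
In particular $e_-<e_+$.

If $H$ has operator norm less than $1$, then $|\det(I+H)|\ge\prod_i(1-\sigma_i(H))$. This follows from the power series of $\log\det(I+H)$ and the bound $|\tr H^k|\le\sum_i\sigma_i(H)^k$. Take $H=E_+^{-1}E_-O$, whose singular values are the ratios $e_-/e_+$, each occurring twice. We obtain
\[
|\det(E_++E_-O)|\ge\prod_v(e_+-e_-)^2 .
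\]

\emph{Step 3: Jensen's formula.}
By \eqref{eq:epm}, for $|\zeta|=1$,
\[
\rho^2\big|(e_++e_-)-(e_+-e_-)\zeta\big|^2=|1-\rho\zeta|^2+v^2|\rho-\varepsilon\zeta|^2 .
\]
Take logarithms and average. Since $\avg\log|y-y'\zeta|=\log y$ for $y>0$ and $0\le y'\le y$, we get
\[
\log\big[\rho^2(e_++e_-)^2\big]=\avg\log(1+v^2|g_\rho|^2).
\]
The first identity in \eqref{eq:epm} now gives
\[
\log(e_+-e_-)^2=2\log(1+\varepsilon v^2)-\avg\log(1+v^2|g_\rho|^2).
\]
Summing over $v$ completes the proof.
\end{proof}

The second lemma is a scalar estimate.

\begin{lemma}[Circle average]\label{lem:scalar}
If $\frac12\le x<1$ and $\rho=x^\gamma$, then $\avg|g_\rho|^q\le2^q-(1-x)^{1-q}$.
\end{lemma}

\begin{proof}
If $x=\frac12$, then $g_\rho$ is the constant $\sqrt\varepsilon$ and equality holds. So let $x>\frac12$, and put
\[
r=q/2\in(0,\tfrac12),\qquad \beta=\varepsilon/\rho<\rho,\qquad
G(\zeta)=\frac{1-\beta\zeta}{1-\rho\zeta},\qquad z=2-\frac1x\in(0,1).
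\]
We have $g_\rho=\rho G$ and $\rho^q=x^{1-q}$. The claim is therefore equivalent to
\begin{equation}\label{eq:goal}
\avg|G|^q-1\le2(1-z/2)^{1-q}-1-(1-z)^{1-q}=\frac{q(1-q)z^2}4\sum_{n\ge0}t_nz^n ,
\end{equation}
where the binomial series gives
\[
t_n=a_n\,\frac{4-2^{1-n}}{(n+1)(n+2)},\qquad a_n=\prod_{j=1}^n\Big(1+\frac{2r}j\Big).
\]

\emph{Step 1: an integral bound.}
Let $W,W'$ be independent with the Beta$(1-r,1+r)$ law, whose density is $\frac{\sin\pi r}{\pi r}\big(\frac{1-w}{w}\big)^r$. Euler's integral gives $(1+y)^r=1+ry\,\E(1+yW)^{-1}$ for $y\notin(-\infty,-1]$. On the closed unit disc $G$ has positive real part, so we may take $y=G(\zeta)-1$. This yields
\[
G(\zeta)^r=1+\zeta\int_\beta^\rho\frac{\omega(t)\,dt}{1-t\zeta},\qquad
\omega(t)=\frac{\sin\pi r}{\pi}\Big(\frac{t-\beta}{\rho-t}\Big)^r .
\]
By Parseval's identity,
\[
\avg|G|^q-1=\int_\beta^\rho\!\!\int_\beta^\rho\frac{\omega(t)\omega(t')}{1-tt'}\,dt\,dt' .
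\]
Let $\ell=\log(2x)=-\log(1-z/2)$. Substitute $t=e^{-\gamma\tau}$, so that $\tau$ ranges over $[\tau_-,\tau_+]$ with $\tau_\pm=\log2\pm\ell$. Convexity of the exponential gives
\[
\frac{t-\beta}{\rho-t}\le\frac{\tau_+-\tau}{\tau-\tau_-},\qquad
\frac{dt\,dt'}{1-tt'}=\frac{\gamma^2\,d\tau\,d\tau'}{e^{\gamma(\tau+\tau')}-1}\le\frac{\gamma\,d\tau\,d\tau'}{\tau+\tau'} .
\]
The measure $\frac{\sin\pi r}{\pi}\big(\frac{\tau_+-\tau}{\tau-\tau_-}\big)^rd\tau$ is $2\ell r$ times the law of $\tau_-+2\ell W$. Put $X=1-W-W'$ and $\theta=\ell/\log2$. Using $4\gamma r^2=q(1-q)$, we conclude that
\[
\avg|G|^q-1\le q(1-q)\,\frac{\ell^2}{2\log2}\;\E\frac1{1-\theta X}.
\]

The ratio $\ell/z$ is a power series in $z$ with positive coefficients, and it equals $\log2$ at $z=1$. Hence $\theta\le z$. For the same reason $2\ell^2/(z^2\log2)$ is convex on $[0,1]$. Its endpoint values are $1/(2\log2)<1$ and $2\log2<1.4$. Therefore
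\begin{equation}\label{eq:mid}
\avg|G|^q-1\le\frac{q(1-q)z^2}{4}\,(1+0.4z)\;\E\frac1{1-\theta X}.
\end{equation}

\emph{Step 2: moments.}
We have $\E X=r$ and $\E X^2=(1+5r^2)/6\le a_2/6$. With $X_+=\max(X,0)$,
\[
\frac1{1-\theta X}\le1+\theta X+\theta^2X^2+\sum_{n\ge3}\theta^nX_+^n .
\]
Since $X_+\le(1-W)(1-W')$,
\[
\E X_+^n\le\frac1{(n+1)^2}\prod_{j=1}^n\Big(1+\frac rj\Big)^2
=\frac{a_n}{(n+1)^2}\prod_{j=1}^n\Big(1+\frac{r^2}{j(j+2r)}\Big)\le\frac{e^{1/4}a_n}{(n+1)^2}.
\]
The last step uses $r^2/(j+2r)\le1/(4(j+1))$. As $e^{1/4}<3/2$ and $\theta\le z$, it follows that $\E(1-\theta X)^{-1}\le\sum_{n\ge0}m_nz^n$, where
\[
m_0=1,\qquad m_1=r,\qquad m_n=\frac{3a_n}{2(n+1)^2}\quad(n\ge2).
\]

\emph{Step 3: comparison of coefficients.}
We have $m_0=t_0$. By \eqref{eq:goal} and \eqref{eq:mid}, it remains to check that $m_n+0.4\,m_{n-1}\le t_n$ for $n\ge1$.
\begin{itemize}\setlength\itemsep{2pt}
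\item For $n=1$ this reads $r+0.4\le r+0.5$.
\item For $n=2$ it reads $0.4r\le a_2/8$, which holds because $a_2\ge1+3r$ and $r<\frac12$.
\item For $n\ge3$, use $a_{n-1}\le a_n$ and
\[
(n+1)(n+2)\Big(\frac{1.5}{(n+1)^2}+\frac{0.6}{n^2}\Big)\le\frac{15}8+\frac43<\frac{15}4\le4-2^{1-n}.\qedhere
\]
\end{itemize}
\end{proof}

\subsection{Proof of Lemma~\ref{lem:super}}

\paragraph{Step 1: a normal form.}
Let the two blocks have sizes $d_0$ and $d_1$, and put $d=d_0+d_1$. Let $\bar P=\diag(P_{00},P_{11})$, and write
\[
P=\bar P^{1/2}\,\Gamma_R\,\bar P^{1/2},\qquad
\Gamma_R=\begin{pmatrix}I&R\\R^\top&I\end{pmatrix},\qquad\|R\|\le m .
\]
Write $Q=\bar Q^{1/2}\Gamma_{R'}\bar Q^{1/2}$ in the same way. Put $A_0=P_{00}^{1/2}Q_{00}^{1/2}$, $B_0=P_{11}^{1/2}Q_{11}^{1/2}$ and $\Lambda_0=\diag(A_0,B_0)$. Then for $t>0$,
\[
\det(I+tPQ)=\det(I+t\Lambda_0^\top\Gamma_R\Lambda_0\Gamma_{R'}).
\]

The contraction $H=R/m$ is the upper left corner of the $d\times d$ orthogonal matrix
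\[
V=\begin{pmatrix}H&(I-HH^\top)^{1/2}\\(I-H^\top H)^{1/2}&-H^\top\end{pmatrix},
\]
its Halmos dilation. Define $V'$ from $R'/m$ likewise. Pad $A_0$ and $B_0$ with zeros to size $d\times d$, and replace $R,R'$ by $mV,mV'$. This leaves the determinant unchanged, because the new coordinates are annihilated by the padded matrix and its transpose.

Now $\Gamma_{mV}=\diag(I,V)^\top\,\Gamma\,\diag(I,V)$, and similarly for $V'$. Let $A$ be the padded $A_0$, and let $B$ be the padded $B_0$ multiplied by $V$ on the left and by $V'^\top$ on the right. With $\Lambda=\diag(A,B)$ we obtain
\[
\det(I+tPQ)=\det(I+t\Lambda^\top\Gamma\Lambda\Gamma),\qquad\|A\|_q=\|A_0\|_q,\qquad\|B\|_q=\|B_0\|_q .
\]

\paragraph{Step 2: integration.}
There is a constant $C_q\in(0,\infty)$ such that $\int_0^\infty t^{-1-q/2}\log(1+tv^2)\,dt=C_qv^q$ for all $v\ge0$. The eigenvalues of $PQ$ are the squared singular values of $P^{1/2}Q^{1/2}$. Apply Lemma~\ref{lem:det} to $\sqrt tA$ and $\sqrt tB$, and integrate against $t^{-1-q/2}\,dt$. For every $\rho\in(0,1)$ this gives
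\[
\|P^{1/2}Q^{1/2}\|_q^q\ge\rho^q\|A\|_q^q+\big(2^q-\avg|g_\rho|^q\big)\|B\|_q^q .
\]

\paragraph{Step 3: the choice of $\rho$.}
By symmetry of the blocks we may assume $\|A\|_q\ge\|B\|_q>0$. Let $L=\|A\|_q+\|B\|_q$, $x=\|A\|_q/L$ and $\rho=x^\gamma$. By Lemma~\ref{lem:scalar}, the right side of the last display is at least
\[
x^{1-q}(xL)^q+(1-x)^{1-q}\big((1-x)L\big)^q=L^q .
\]
This proves the lemma.\qed

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:stable}}

If $\eta=\frac12$, then $\mu$ is uniform, $\Sigma=I$ and $c=2$, so the theorem holds with equality. Let $\eta<\frac12$ and take $\gamma=c/2-1>0$. Then $m=1-2\eta$ and $1/q=c/2$. The matrix $\Sigma$ is positive definite because $\mu$ has full support.

\paragraph{Step 1: overlap as a matrix inequality.}
For $j\in[D]$, let $M_j$ be the diagonal matrix indexed by $\cS$ with entry $-1$ if $j\in S$ and $1$ otherwise. If $f$ has coefficient vector $\alpha\in\R^{\cS}$, then
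\[
\alpha^\top M_j\Sigma M_j\alpha=\sum_u\mu(u)f(u^{\oplus j})^2\le\lambda\sum_u\mu(u)f(u)^2=\lambda\,\alpha^\top\Sigma\alpha .
\]
Thus $M_j\Sigma M_j\preceq\lambda\Sigma$. Conjugating by $M_j$ and inverting gives $M_j\Sigma^{-1}M_j\preceq\lambda\Sigma^{-1}$. Since $M_j$ is diagonal, both inequalities pass to principal submatrices.

Let $P$ be a principal submatrix of $\Sigma$ or of $\Sigma^{-1}$, partitioned by the sign of $M_j$. With $R=P_{00}^{-1/2}P_{01}P_{11}^{-1/2}$, the inequality reads $\Gamma_{-R}\preceq\lambda\Gamma_R$. Testing it on a leading pair of singular vectors of $R$ gives $1+\|R\|\le\lambda(1-\|R\|)$. Hence $\|R\|\le(\lambda-1)/(\lambda+1)=m$.

\paragraph{Step 2: recursion.}
For nonempty $\mathcal A\subseteq\cS$ define
\[
\Phi(\mathcal A)=\big\|(\Sigma_{\mathcal A\mathcal A})^{1/2}\big((\Sigma^{-1})_{\mathcal A\mathcal A}\big)^{1/2}\big\|_q .
\]
If $|\mathcal A|\ge2$, some coordinate $j$ splits $\mathcal A$ into two nonempty parts $\mathcal A_0$ and $\mathcal A_1$. By Step 1 and Lemma~\ref{lem:super}, $\Phi(\mathcal A)\ge\Phi(\mathcal A_0)+\Phi(\mathcal A_1)$. Since $\Sigma_{SS}=1$, induction gives
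\[
\sum_{S\in\cS}\sqrt{(\Sigma^{-1})_{SS}}=\sum_{S\in\cS}\Phi(\{S\})\le\Phi(\cS)=\|I_s\|_q=s^{c/2}.
\]

\paragraph{Step 3: equality.}
For independent coordinates and all subsets of a $k$-element set, $\Sigma$ is the $k$-th tensor power of $\left(\begin{smallmatrix}1&-m\\-m&1\end{smallmatrix}\right)$. Every diagonal entry of $\Sigma^{-1}$ equals $(4\eta(1-\eta))^{-k}$. The sum is therefore $(\eta(1-\eta))^{-k/2}=s^{c/2}$.

\paragraph{The corollary.}
By Cauchy--Schwarz, $|\alpha_S|\le\sqrt{(\Sigma^{-1})_{SS}}\,\sqrt{\alpha^\top\Sigma\alpha}$. Sum over $S$. The eigenvalue bound follows from $\|\alpha\|_2\le\|\alpha\|_1$.\qed

\section{Proofs for Sections~\ref{sec:theory} and~\ref{sec:examples}}

\subsection{Proof of Theorem~\ref{thm:design}}

We adapt the multiscale sampling argument of \citet{haviv2017}, replacing independence by a martingale bound. Split $I$ into $\Delta$ classes with pairwise disjoint windows. Call a class \emph{large} if it has at least $n/(2\Delta)$ units. The large classes contain at least half of $I$. Fix a large class $J$, and let $\Prob_J$ and $\E_J$ denote empirical averages over its windows.

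\paragraph{Step 1: a random law with overlap.}
Order $J$, and let $\mu_i$ be the law of $U_i$ given $\F$ and the earlier windows in $J$. Because the windows are disjoint, Assumption~\ref{ass:overlap} and the tower property give $\mu_i\in\M_\eta$. Hence $\bar\mu=|J|^{-1}\sum_{i\in J}\mu_i\in\M_\eta$.

For a fixed set $B\subseteq\{-1,1\}^D$, the conditional expectation of $\exp(-\ind\{U_i\in B\})$ is $1-(1-e^{-1})\mu_i(B)\le\exp(-\mu_i(B)/2)$. Thus $\exp\sum_{i\in J}(\mu_i(B)/2-\ind\{U_i\in B\})$ has mean at most $1$. By Markov's inequality, with probability at least $1-e^{-y}$,
\begin{equation}\label{eq:mart}
\bar\mu(B)\le2\,\Prob_J(B)+2y/|J| .
\end{equation}

\paragraph{Step 2: a finite family of test sets.}
Put $L=\lceil\log_4(4K)\rceil$ and $\kappa=1/(16K)$. For $1\le l\le L$ let $k_l=\lceil32\cdot4^l\log(4/\kappa)\rceil$. Consider all sets $\{|g|>\frac34\,2^{-l}\}$ where $g$ is an average of $k_l$ signed characters. There are at most $2^{(D+1)k_l}$ of them. With probability at least $1-\delta/\Delta$, \eqref{eq:mart} holds for all of these sets and all $l$, with
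\[
y=y_l:=(D+1)k_l\log2+\log(L\Delta/\delta).
\]
We work on this event.

\paragraph{Step 3: approximation at each scale.}
Let $h$ be $2s$-sparse, scaled so that its coefficients have $\ell_1$ norm $1$. Then $|h|\le1$, and Corollary~\ref{cor:stable} gives $\E_{\bar\mu}h^2\ge1/K$.

Draw $k_l$ signed characters independently, with probabilities equal to the absolute coefficients of $h$ and with the matching signs. Let $g$ be their average. By Hoeffding's inequality, at each point $|g-h|>2^{-l-2}$ has probability at most $\kappa/2$. So there is a realization of $g$ for which this inequality holds on a set of mass at most $\kappa$ under $\bar\mu+\Prob_J$. Applying \eqref{eq:mart} to $\{|g|>\frac34\,2^{-l}\}$ gives
\[
\bar\mu(|h|>2^{-l})\le2\,\Prob_J(|h|>2^{-l-1})+3\kappa+2y_l/|J| .
\]

\paragraph{Step 4: summing the scales.}
Pointwise,
\[
h^2\le4^{-L}+\sum_{l=1}^L4^{1-l}\ind\{|h|>2^{-l}\},\qquad
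\sum_{l\ge1}4^{-l}\ind\{|h|>2^{-l-1}\}\le\tfrac{16}3h^2 .
\]
Therefore
\[
\E_{\bar\mu}h^2\le\tfrac{128}3\,\E_Jh^2+4^{-L}+4\kappa+\frac8{|J|}\sum_{l=1}^L4^{-l}y_l .
\]
The last sum is $O(D\log^2K+\log(\Delta/\delta))$. By \eqref{eq:n}, each of the last three terms is at most $1/(4K)\le\frac14\E_{\bar\mu}h^2$. Hence $\E_Jh^2\ge\frac3{512}\E_{\bar\mu}h^2$.

Take a union bound over the large classes, and let $\nu\in\M_\eta$ be the average of their laws $\bar\mu$, weighted by class size. Then $\|h\|_n^2\ge\frac3{1024}\E_\nu h^2\ge\E_\nu h^2/400$.\qed

\subsection{Proof of Theorem~\ref{thm:emulator}}

(a) Let $h=\sum_S(\hat\alpha_S-\alpha_S)Z_S$, which is $2s$-sparse. Optimality in \eqref{eq:ls} gives
\[
\|h\|_n^2\le\frac2n\sum_{i\in I}\big(Y_i-f(U_i)\big)h(U_i).
\]
Hence $\|h\|_n\le2b+2n^{-1/2}\max_\Pi\|\Pi\xi\|_2$. Here $\Pi$ ranges over the orthogonal projections onto spans of at most $2s$ columns $(Z_S(U_i))_{i\in I}$.

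There are at most $2^{2sD}$ nonzero spans, and the unit sphere of each has a $\frac12$-net with at most $5^{2s}$ points. By Assumption~\ref{ass:noise} and a union bound, with probability at least $1-\delta$,
\[
\max_\Pi\|\Pi\xi\|_2\le2\sigma\sqrt{10sD+2\log(1/\delta)} .
\]
On the event of Theorem~\ref{thm:design}, Corollary~\ref{cor:stable} gives $\|\hat\alpha-\alpha\|_1\le20(2s)^{c/2}\|h\|_n$. This proves the first claim. The second follows from $|Z_S|=1$ and Assumption~\ref{ass:sparse}.

(b) Let $\widehat\Sigma$ be the empirical Gram matrix on the known support, and let $\Sigma_\nu$ be the corresponding Gram matrix of $\nu$. Theorem~\ref{thm:design} gives $\widehat\Sigma^{-1}\preceq400\,\Sigma_\nu^{-1}$. Given $\F$ and $\mathbf T$, the error in coordinate $S$ has second moment at most $\sigma^2(\widehat\Sigma^{-1})_{SS}/n$. Take square roots, sum over $S$, and apply Theorem~\ref{thm:main} to $\nu$.\qed

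\subsection{Proof of Theorem~\ref{thm:lower}}

(a) Give $\alpha$ the prior $\mathcal N(0,\tau^2I_s)$. The posterior is Gaussian with precision matrix $H=n\widehat\Sigma/\sigma^2+\tau^{-2}I_s$. So the Bayes risk is $\sqrt{2/\pi}\,\sum_S\E\sqrt{(H^{-1})_{SS}}$.

The map $H\mapsto1/(H^{-1})_{SS}=\min\{v^\top Hv:v_S=1\}$ is positive and concave, so $H\mapsto\sqrt{(H^{-1})_{SS}}$ is convex. Moreover $\E\widehat\Sigma=\Sigma$, however the windows intersect. Apply Jensen's inequality, let $\tau\to\infty$, and use the equality case of Theorem~\ref{thm:main}.

(b) For $S\subseteq\{k+1,\dots,D\}$ let
\[
f^S(u)=a\,\ind\{u_1=\dots=u_k=1\}\,Z_S(u).
\]
These $2^{D-k}$ functions are $s$-sparse, and any two are at uniform distance $2a$. The law of the data under $f^S$ has Kullback--Leibler divergence $n\eta^ka^2/(2\sigma^2)$ from its law under the zero response. Fano's inequality gives
\[
\frac{n\eta^ka^2}{2\sigma^2}\ge\Big(\frac34(D-k)-1\Big)\log2\ge\frac{(D-k)\log2}4 .
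\]
The claim follows from $\eta^{-k}=s^{\log_2(1/\eta)}$ and $(\log2)/2>1/3$.\qed

\subsection{Proof of Proposition~\ref{prop:examples}}

The upper bound is Corollary~\ref{cor:stable}.

Under independent assignment with probability $\eta$, the function $f=\ind\{u_1=\dots=u_k=1\}$ has $s=2^k$, $\|f\|_\infty=1$ and $\E f^2=s^{-\log_2(1/\eta)}$. Hence $e(\eta)\ge\log_2(1/\eta)$.

Next let $D=s$, $f(u)=\sum_ju_j$ and $\mu(u)\propto\lambda^{-|f(u)|/2}$. One flip changes $|f|$ by at most $2$, so $\mu\in\M_\eta$. The central binomial coefficient is the largest, so $\mu(f=v)\le\lambda^{-(|v|-1)/2}$ for every integer $v$. Since $\lambda>1$, $\E_\mu f^2$ is bounded by a constant depending only on $\eta$, while $\|f\|_\infty=s$. Hence $e(\eta)\ge2$.\qed

\end{document}
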